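# The common cause principle under feedback: information flow bounds of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay bounded the multi-information of single nodes of a Bayesian network by causal information flows. We determine, up to absolute constants, how far this bound extends to $m$ sets of nodes that influence each other but have no hidden common cause. Total flow $\mathbb F$ between the sets puts their joint distribution within squared Hellinger distance $O(m\mathbb F)$ of a product distribution, for all finite state sets and any length of interaction. The factor $m$ is necessary. In fact, a total flow of $16/m$ bits can generate asymptotically maximal multi-information. For two arbitrary sets, with common causes allowed, we bound the Hellinger dependence by four flows, none of which can be omitted.

*Keywords:* Bayesian networks, information flows, common cause principle, feedback, Hellinger distance

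## 1. Introduction

### 1.1. The problem of feedback

Reichenbach's principle [11] says that stochastic dependence needs a causal explanation. Ay [1] asked how strong that explanation has to be. Using Pearl's interventions [9] and the information flow of Ay and Polani [2], he proved that distinct nodes of a Bayesian network satisfy

$$I(X_{v_1},\dots,X_{v_m})\le\sum_{i=1}^m\mathbb F(\mathrm{pa}(v_i)\to v_i).\tag{1}$$

From this he obtained a quantitative common cause principle for two single nodes. The qualitative principle in [1] is stated for arbitrary *sets* of nodes, and that paper also points to recurrent networks as a case needing further care. These two issues are related. A unit of a recurrent network, followed through time, is a set of nodes, and two sets can each be a cause of the other.

We therefore consider $m$ disjoint sets of nodes, called *units*, without hidden common causes. Let $\mathbb F$ be the sum of the flows into each unit from all the others. How much dependence is compatible with $\mathbb F\le f$? We obtain the following answers, each exact up to absolute constant factors for all $m\ge2$ and $f>0$.

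| Measure of dependence | Supremum |
|---|---|
| Squared Hellinger distance to the nearest product distribution | $\min\{1,mf\}$ |
| Squared Hellinger distance to the product of the marginals | $\min\{1,m^2f\}$ |
| Multi-information per observed bit, in large networks | $\min\{1,mf\}$ |

The last line shows that (1) does not extend to units, even with a constant depending on $m$. The first line gives a replacement in which the size of the network does not appear. It also says that the flow needed to create a fixed amount of dependence *decreases* as units are added.

Earlier bounds for sets use other quantities. Steudel and Ay [12] bound the entropy of common ancestors. Under feedback these ancestors include much of the units themselves, so their entropy does not measure what the units exchange. Directed information satisfies an exact conservation law [8], and Raginsky [10] relates it to Pearl's calculus. The causal strength of Janzing et al. [7], taken over all edges between the units of a partition, also bounds their multi-information. Directed information and causal strength are both averages over the undisturbed system. Information flow is an average over an experiment in which the feedback loop is open, and that experiment may almost never reach the typical states of the undisturbed system. Janzing et al. showed by an XOR example that the flow can miss an essential edge. We know of no earlier bound on dependence by the flows between mutually interacting sets.

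### 1.2. An example

Two units $A$ and $B$ interact for $N$ rounds. In each round, each emits a fair *challenge* bit and then a *response* bit. A unit responds by copying the other's challenge, provided that its own challenges were copied correctly in all earlier rounds. Otherwise it responds at random.

In the undisturbed system every response is correct, so $I(X_A:X_B)=2N$. To measure $\mathbb F(A\to B)$, one records a run of $A$ and plays it to a fresh copy of $B$. The recording answers each new challenge correctly with probability $1/2$. Hence $B$ copies at most two bits on average, and

$$\mathbb F(A\to B)+\mathbb F(B\to A)\le4\qquad\text{for all }N.$$

Challenges of this kind are a standard cryptographic defence against replay; see [4] for a bit-by-bit version. Here they allow a unit to detect the intervention. Detection has a price, because the other unit must answer and answering creates flow. Our main question is how small this price can be.

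### 1.3. Organization of the paper

Section 2 fixes the notation. Section 3 states the lower bounds for the total flow, and Section 4 constructs networks that attain them up to constants. Section 5 allows common causes. The Appendix contains the main estimate and all proofs.

## 2. Preliminaries

### 2.1. Causal effects and information flows

A Bayesian network $\mathfrak B=(V,E,k)$ consists of a finite directed acyclic graph, finite state sets $\mathcal X_v$, and kernels $k^v$. Its distribution is $p(x)=\prod_v k^v(x_{\mathrm{pa}(v)};x_v)$, and $p_A$ denotes the marginal on $A$. For disjoint $A$ and $B$, the *causal effect* $p(x_B\,\|\,x_A)$ is obtained by deleting the factors with $v\in A$ and summing over the nodes outside $A\cup B$.

The *information flow* $\mathbb F(A\to B)$ is the mutual information of the distribution $p(x_A)\,p(x_B\,\|\,x_A)$. We call this distribution the *replay* of $A$ to $B$. Let $D(\mu,\nu)$ denote relative entropy in bits. A standard property of mutual information [5] gives

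$$\mathbb F(A\to B)=\min_q D\big(p(x_A)\,p(x_B\,\|\,x_A),\ p(x_A)\,q(x_B)\big).\tag{2}$$

Flows from or to the empty set are zero.

### 2.2. Units and their dependence

Let $A_1,\dots,A_m$, with $m\ge2$, be disjoint non-empty subsets of $V$ with union $U$. These units are *unconfounded* if no node outside $U$ reaches two different units by directed paths that meet $U$ only at their last node. This holds automatically if $U=V$. The *total flow* is

$$\mathbb F:=\sum_{i=1}^m\mathbb F(U\setminus A_i\to A_i).$$

The *multi-information* of the units is $I:=\sum_iH(X_{A_i})-H(X_U)$. If $U=V$ and merging each unit into one node leaves an acyclic graph, then $I=\mathbb F$ by Eq. (18) of [1].

The squared Hellinger distance is

$$\Delta(\mu,\nu):=1-\sum_x\sqrt{\mu(x)\nu(x)}=\frac12\sum_x\Big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\Big)^2.$$

It lies in $[0,1]$, does not increase under marginalization, and is subadditive over product distributions. Its square root is a metric. Every event $\mathcal E$ satisfies

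$$\big|\sqrt{\mu(\mathcal E)}-\sqrt{\nu(\mathcal E)}\big|\le\sqrt{2\Delta(\mu,\nu)}.\tag{3}$$

We put

$$\Delta_{\min}:=\min_{q_1,\dots,q_m}\Delta(p_U,\,q_1\otimes\dots\otimes q_m),\qquad \Delta_{\rm marg}:=\Delta(p_U,\,p_{A_1}\otimes\dots\otimes p_{A_m}).$$

The minimizing $q_i$ satisfy $\Delta(p_{A_i},q_i)\le\Delta_{\min}$. Subadditivity and the triangle inequality therefore give

$$\Delta_{\rm marg}\le(1+\sqrt m)^2\Delta_{\min}\le3m\,\Delta_{\min}.\tag{4}$$

## 3. Stochastic dependence and the total flow

In the example of Section 1.2, a unit can recognize a replay only because some dependence has already been created. The first dependence must therefore arise while the replay still resembles the undisturbed system, and at that stage it is visible as flow. The following theorem makes this quantitative.

**Theorem 1.** *Let $A_1,\dots,A_m$ be unconfounded units of a Bayesian network, and let $n:=\log_2|\mathcal X_U|$. Then*

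$$\Delta_{\min}\le600\,m\,\mathbb F,\tag{5}$$

$$\Delta_{\rm marg}\le1800\,m^2\,\mathbb F,\tag{6}$$

$$I\le4800\,m\,n\,\mathbb F+m+2.\tag{7}$$

No positivity, stationarity or bound on memory is assumed. For sparsely connected units, even their number can be removed from (5). Call two units *adjacent* if some edge runs between them, in either direction.

**Corollary 1.** *Suppose that the units partition $V$ and can be divided into $\chi\ge2$ classes of pairwise non-adjacent units. Then $\Delta_{\min}\le600\chi\,\mathbb F$. In particular, if each unit receives edges from at most $d\ge1$ other units, then*

$$\Delta_{\min}\le600(2d+1)\,\mathbb F.\tag{8}$$

Thus (8) applies to the trajectories of a recurrent network of in-degree $d$, uniformly in the number of units and in the running time.

## 4. Optimality of the bounds

### 4.1. Large dependence from small flows

The factors $m$, $m^2$ and $mn$ in Theorem 1 are all necessary, and one family of networks shows this.

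**Theorem 2.** *For every $m\ge2$ and $\delta\in(0,1]$ there is a sequence of Bayesian networks with binary nodes, each partitioned into $m$ units, such that $n=|V|\to\infty$,*

$$\mathbb F\le\frac{16\,\delta}{m},\tag{9}$$

*and:*

1. $\liminf\Delta_{\min}\ge1-\sqrt{1-\delta}\ge\delta/2$;
2. $\liminf\Delta_{\rm marg}\ge m\delta/6$, *provided that* $\delta\le1/m$;
3. $\liminf I/n\ge\delta\,(1-1/m)$.

The units in these networks have asymptotically equal size. For such units $I/n\le1-1/m+o(1)$ always holds. So for $\delta=1$ the multi-information is asymptotically maximal, although the total flow is at most $16/m$ bits.

Taking $\delta=\min\{1,mf/16\}$ in statements 1 and 3, and $\delta=\min\{1/m,mf/16\}$ in statement 2, gives the table of the introduction.

**Corollary 2.** *Let $m\ge2$ and $f>0$. Over all networks with $m$ unconfounded units and $\mathbb F\le f$, and up to absolute constant factors,*

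$$\sup\Delta_{\min}\asymp\min\{1,mf\},\qquad\sup\Delta_{\rm marg}\asymp\min\{1,m^2f\},\qquad\lim_{n_0\to\infty}\sup_{n\ge n_0}\frac In\asymp\min\{1,mf\}.$$

The case $m=d+1$ shows that the linear dependence on $d$ in (8) is also optimal.

### 4.2. The construction

The units leave at random times, and the last two run the protocol of Section 1.2. In a replay, a unit reacts only if it was among the last two in the recording *and* survives long enough in the new run. This double coincidence has probability of order $1/m^2$, so the $m$ flows add up to order $1/m$.

Fix $m$ and $\delta$. Let $N$ be large and put $\varepsilon:=N^{-1/2}$. The nodes are the bits emitted below. Each belongs to the unit that emits it and may depend on all earlier nodes.

*Phase 0.* Unit 1 emits a switch $g$, equal to $1$ with probability $\delta$.

*Phase 1.* There are $2N$ rounds. In round $s$, every unit $i$ emits a fair challenge $c_{i,s}$. Then every unit emits a response $r_{i,s}$, and then a stay bit $a_{i,s}$. By default, responses are fair and stay bits equal $0$ with probability $\varepsilon$. A unit is *present* in round $s$ if all its earlier stay bits equal $1$.

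Unit $i$ *pairs* with $j$ in round $s$ if $g=1$, $s\le N$, round $s$ is the first with exactly two units present, and these are $i$ and $j$. From that round on, $i$ *trusts* $j$, until the end of the first round $s'$ with $r_{j,s'}\ne c_{i,s'}$. In every round $t$ in which it trusts $j$, unit $i$ overrides the defaults by setting

$$r_{i,t}=c_{j,t},\qquad a_{i,t}=1.$$

*Phase 2.* Every unit $u$ emits a uniform string $w_u\in\{0,1\}^N$. Then every unit $i$ emits a string $w_{i,u}$ for each $u\ne i$. This string equals $w_u$ if $i$ has paired and never lost trust. Otherwise it is a fresh uniform string. Finally, each unit $u$ emits a flag $z_u$, which is $1$ exactly if $w_{i,u}=w_u$ for some $i\ne u$.

*Phase 3.* Unit 1 emits a uniform string $y_1\in\{0,1\}^{N^2}$. Each other unit $u$ emits $y_u=y_1$ if $z_u=1$, and a fresh uniform string $y_u$ otherwise.

## 5. Information flows from common causes

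We now return to Reichenbach's setting. Let $A$ and $B$ be arbitrary disjoint non-empty sets. As in [1], a *common cause* is a node outside $A\cup B$ with a path to $A$ that avoids $B$ and a path to $B$ that avoids $A$.

**Theorem 3 (Common cause principle for sets).** *There is an absolute constant $c$ such that, in every Bayesian network, disjoint non-empty sets $A,B$ and the set $C$ of all their common causes satisfy*

$$\Delta(p_{A\cup B},\,p_A\otimes p_B)\le c\,\Big[\mathbb F(A\to B)+\mathbb F(B\to A)+\mathbb F(C\to A\cup B)+\mathbb F(A\cup B\to C)\Big].\tag{10}$$

The last term vanishes if there is no path from $A\cup B$ to $C$. Then (10) has exactly one term for each of Reichenbach's three alternatives.

**Examples.** (1) *The first three terms are needed.* Copy a fair bit along $A\to B$, along $B\to A$, or along $A\leftarrow C\to B$. In each case $A$ and $B$ are dependent, and exactly one flow in (10) is positive.

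(2) *The fourth term is needed.* Let $A$ and $B$ emit uniform strings $w_A,w_B\in\{0,1\}^N$. A single node $C$ then takes the value $(w_A,w_B,s)$, where $s$ is a fair bit. Finally, each of $A$ and $B$ emits $s$ if its own string appears correctly in $C$, and a fresh fair bit otherwise. The two final bits agree, so the left side of (10) is at least $1-1/\sqrt2$. Under any intervention on one of $A,B$, the other is uniform, so the first two flows vanish. By (2) with uniform $q$, the third is at most $2^{1-N}$.

(3) *The third term cannot be split.* Let $u,w,s$ be independent fair bits, and let $X_C=s$, $X_A=(u,w\oplus s)$ and $X_B=(w,u\oplus s)$, with one node for each bit. The four observed bits have even parity, so $A$ and $B$ are dependent. Yet $\mathbb F(A\to B)$, $\mathbb F(B\to A)$, $\mathbb F(C\to A)$, $\mathbb F(C\to B)$ and $\mathbb F(A\cup B\to C)$ all vanish.

(4) *Mutual information cannot stand on the left, even for single nodes.* Let $X_C=1$ with probability $\delta=N^{-2/3}$, and $X_C=0$ otherwise. Let $X_A$ be uniform on $\{1,\dots,2^N\}$ if $X_C=1$, and zero otherwise. Put $X_B=X_AX_C$. Then $I(X_A:X_B)\ge\delta N\to\infty$. With $h$ the binary entropy, the four flows sum to at most $h(\delta^2)+\delta^2N+h(\delta)\to0$. This is consistent with Theorem 4 of [1], which here uses the flow from $A\cup C$ to $B$. ★

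We have not optimized the constants. By Theorems 1 and 2, the infimum of the flow budgets that allow $\Delta_{\min}$ to approach $1$ lies between $1/(600m)$ and $16/m$. Its exact value remains open, even for $m=2$.

## Appendix

### A.1. Strategies

Fix a topological order of $V$, and number the nodes of a set $U\subseteq V$ as $1,\dots,T$ in this order. For $S\subseteq U$, an *$S$-strategy* is a product of kernels

$$K(x)=\prod_{t\in S}k_t(x_t\mid x_1,\dots,x_{t-1}),\qquad x\in\mathcal X_U.$$

These are the directed stochastic kernels discussed in [10]. We write $K^t$ for the product of the factors with index at most $t$.

Strategies for the cells of a partition of $U$ multiply to a distribution $P$, and $P^t$ is its marginal on the first $t$ nodes. By the chain rule, every distribution on $\mathcal X_S$ is an $S$-strategy that ignores the nodes outside $S$.

Part (b) of the next lemma is a form of the factorization of Tian and Pearl [13].

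**Lemma 1.** (a) *For $S\subseteq U$, the causal effect $p(x_S\,\|\,x_{U\setminus S})$ is an $S$-strategy.*

(b) *For unconfounded units put $K_i:=p(x_{A_i}\,\|\,x_{U\setminus A_i})$. If $S=\bigcup_{i\in J}A_i$, then $p(x_S\,\|\,x_{U\setminus S})=\prod_{i\in J}K_i$. In particular, $p_U=\prod_iK_i$.*

**Proof.** (a) Sum out the nodes after $t$ in reverse order. This shows that the post-interventional marginal on $S\cap\{1,\dots,t\}$ depends only on $x_1,\dots,x_t$. Quotients of successive marginals give the kernels, which may be chosen arbitrarily where a denominator vanishes.

(b) Let $H_i$ consist of the nodes outside $U$ that reach $A_i$ by a path meeting $U$ only at its end. These sets are disjoint, and all parents of nodes in $A_i\cup H_i$ lie in $U\cup H_i$. After the intervention, all nodes outside $U\cup\bigcup_{i\in J}H_i$ can therefore be summed out. What remains is

$$\prod_{i\in J}\ \sum_{x_{H_i}}\ \prod_{v\in A_i\cup H_i}k^v(x_{\mathrm{pa}(v)};x_v).$$

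The case $J=\{i\}$ identifies the $i$th factor as $K_i$. ∎

The next two facts are the cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. [3], written for strategies.

**Lemma 2.** *If $K,K'$ are $S$-strategies and $M,M'$ are $(U\setminus S)$-strategies, then*

$$\Delta(KM,K'M')=\Delta(KM',K'M),\qquad\Delta(KM',K'M')\le2\,\Delta(KM,K'M').$$

**Proof.** Both sides of the identity equal $1-\sum\sqrt{KK'MM'}$. The bound $\sqrt{MM'}\le(M+M')/2$ gives $\Delta(KM,K'M)+\Delta(KM',K'M')\le2\Delta(KM,K'M')$. ∎

We come to the main estimate. It allows the recordings to have slightly wrong distributions, which is needed for Theorem 3. Stopping a likelihood ratio is a classical device in the study of Hellinger distances [6]. The additional point here is that the error caused by stopping is a fraction of the very distance being estimated.

**Proposition 1.** *Let $A_1,\dots,A_m$, $m\ge2$, partition $U$. For each $i$, let $K_i$ be an $A_i$-strategy, $q_i$ a distribution on $\mathcal X_{A_i}$, and $\mu_i$ a distribution on $\mathcal X_{U\setminus A_i}$. Put $P:=\prod_iK_i$, $R:=\prod_iq_i$, and*

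$$f:=\sum_iD(\mu_iK_i,\,\mu_iq_i),\qquad\beta_i:=\Delta(\mu_i,P_{U\setminus A_i}),\qquad\beta:=\sum_i\beta_i.$$

*Then $\Delta(P,R)\le600\,mf+30\,\beta$.*

**Proof.** We may assume that every $q_i$ is strictly positive. Indeed, mixing each $q_i$ with weight $\gamma$ of the uniform distribution increases $f$ by at most $-m\log_2(1-\gamma)$, and we can let $\gamma\to0$. Write $\Delta:=\Delta(P,R)$ and $\eta:=1/(16m)$. All expectations refer to $P$.

*Step 1: Stopping.* Define

$$L_{i,t}:=\frac{K_i^t}{q_i^t},\qquad L_t:=\prod_iL_{i,t}=\frac{P^t}{R^t},\qquad Z_{i,t}:=\frac{\mu_i^t}{\prod_{j\ne i}q_j^t}.$$

All three equal $1$ at $t=0$, and the $L_{i,t}$ are $P$-almost surely positive. Call a time $t\in\{0,\dots,T\}$ *bad* if, for some $i$,

$$\text{(i)}\quad L_t/L_{i,t}>6\qquad\text{or}\qquad\text{(ii)}\quad Z_{i,t}<\eta.$$

Let $\mathcal B$ be the event that a bad time exists. Let $\tau$ be the first bad time, with $\tau:=T$ if there is none. The event $\{t\le\tau\}$ depends only on $x_1,\dots,x_{t-1}$. On this event time $t-1$ is not bad, so for every $i$,

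$$P^{t-1}\le6\,K_i^{t-1}\prod_{j\ne i}q_j^{t-1}\le96m\,(\mu_iK_i)^{t-1}.\tag{11}$$

For $t\in A_i$, let $d_t(x_1,\dots,x_{t-1})\ge0$ be the relative entropy of the $t$th kernel of $K_i$ with respect to that of $q_i$. The chain rule and (11) give

$$\mathbb E\log_2L_{i,\tau}=\sum_{t\in A_i}\mathbb E\big[1_{\{t\le\tau\}}\,d_t\big]\le96m\,D(\mu_iK_i,\mu_iq_i).$$

Summing over $i$ yields

$$\Lambda:=\mathbb E\log_2L_\tau\le96\,mf.\tag{12}$$

*Step 2: Stopping of type (i).* Let $\psi(u):=\ln u+1/u-1\ge0$. The processes $1/L_t$ and $1/L_{i,t}$ are $P$-supermartingales starting at $1$, so their expectations at $\tau$ are at most $1$. Consequently

$$\mathbb E\,\psi(L_\tau)\le\Lambda\ln2,\qquad\sum_i\mathbb E\,\psi(L_{i,\tau})\le\Lambda\ln2.\tag{13}$$

If $u/v>6$, the inequality $s-1\ge\ln s$ at $s=(1/u+1/v)/2$ shows that

$$\psi(u)+\psi(v)\ge\ln\frac{(u+v)^2}{4uv}>\ln\frac{49}{24}>\ln2.$$

Apply Markov's inequality to $\psi(L_\tau)+\sum_i\psi(L_{i,\tau})$. By (13), condition (i) holds at time $\tau$ for some $i$ with probability at most $2\Lambda$.

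*Step 3: Stopping of type (ii).* Let $\mathcal E_i$ be the event that $Z_{i,t}<\eta$ for some $t$. It depends only on $x_{U\setminus A_i}$. Splitting it into cylinder sets at the first such $t$ gives $\mu_i(\mathcal E_i)\le\eta R(\mathcal E_i)$. Two applications of (3) now give

$$\sqrt{P(\mathcal E_i)}\le\sqrt{\eta R(\mathcal E_i)}+\sqrt{2\beta_i}\le\sqrt\eta\,\Big(\sqrt{P(\mathcal E_i)}+\sqrt{2\Delta}\Big)+\sqrt{2\beta_i}.$$

Since $\eta\le1/32$, we have $(1-\sqrt\eta)^2>2/3$. Using $(a+b)^2\le\frac43a^2+4b^2$, we obtain

$$P(\mathcal E_i)\le3\big(\sqrt{\eta\Delta}+\sqrt{\beta_i}\big)^2\le4\eta\Delta+12\beta_i.$$

Together with Step 2, this proves

$$P(\mathcal B)\le2\Lambda+\tfrac14\Delta+12\beta.\tag{14}$$

*Step 4: Removing the stopping.* We have $\Delta=1-\mathbb E\,L_T^{-1/2}$, and $\tau=T$ outside $\mathcal B$. Hence

$$\Delta\le\mathbb E\big[1-L_\tau^{-1/2}\big]+\mathbb E\big[1_{\mathcal B}\,L_\tau^{-1/2}\big].$$

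For $w=u^{-1/2}$ one has $1-w\le\frac12\ln u$ and $\psi(u)\ge(w-1)^2\ge2w-3$. By (13) and (14), therefore,

$$\Delta\le\Lambda\ln2+\tfrac32P(\mathcal B)\le(3+\ln2)\Lambda+\tfrac38\Delta+18\beta.$$

Rearranging and inserting (12) gives $\Delta\le568\,mf+29\,\beta$. ∎

### A.2. Proofs

**Proof of Theorem 1.** Apply Proposition 1 with the strategies $K_i$ of Lemma 1, with $\mu_i=p_{U\setminus A_i}$, and with the minimizers $q_i$ in (2). Then $P=p_U$, $f=\mathbb F$ and $\beta=0$. This proves (5), and (6) follows from (4).

For (7), let $R$ attain $\Delta_{\min}$ and put $\mathcal E:=\{x:P(x)>4R(x)\}$. On $\mathcal E$ we have $(\sqrt P-\sqrt R)^2\ge P/4$, so $P(\mathcal E)\le8\Delta_{\min}$.

Conditioning on the indicator of $\mathcal E$ lowers each $H(X_{A_i})$ by at most one bit and does not raise $H(X_U)$. Thus $I$ is at most $m$ plus the average conditional multi-information. Given $\mathcal E$, the multi-information is at most $n$. Given the complement, of probability $s$, it is at most the relative entropy with respect to the product $R$, hence at most $\log_2(4/s)$. Since $s\log_2(4/s)\le2$ on $[0,1]$,

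$$I\le8n\,\Delta_{\min}+m+2.$$

Now use (5). ∎

**Proof of Corollary 1.** Keep the $K_i$ and $q_i$ of the preceding proof. Treat each class $J$ as one unit in Proposition 1, with $K_J=\prod_{i\in J}K_i$, with $q_J=\prod_{i\in J}q_i$, and with $\mu_J$ the marginal of $p$ outside the class. For $i\in J$, the strategy $K_i$ does not depend on the other units of $J$. Additivity of relative entropy gives

$$D(\mu_JK_J,\mu_Jq_J)=\sum_{i\in J}\mathbb F(V\setminus A_i\to A_i).$$

So $f=\mathbb F$ and $\beta=0$, while $R$ is still a product over all the original units. This proves the first claim.

Under the in-degree assumption, every subgraph of the adjacency graph has average degree at most $2d$. Greedy colouring then needs at most $2d+1$ colours. ∎

**Proof of Theorem 2.** We use the networks of Section 4.2. The parameters $m$ and $\delta$ are fixed, and $o(1)$ refers to $N\to\infty$. Note that $n=mN^2+O(N)$.

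*Step 1: The undisturbed system.* Draw an infinite sequence of default stay bits for each unit in advance. Let the *lifetime* $\ell_i$ be the position of the first zero in the sequence of unit $i$. Two lifetimes coincide with probability at most $\varepsilon$, and a lifetime exceeds $N$ with probability at most $e^{-\sqrt N}$. So with probability $1-o(1)$ all lifetimes are distinct and at most $N$.

Suppose that $g=1$ and the lifetimes are distinct. Then the units leave one at a time. If only two are present in some round $s\le N$, these are the two with the largest lifetimes. They have paired, and by induction they answer each other correctly and stay until the end. In particular, at least two units are present in every round $s\le N$.

Let $\mathcal W$ be the event that a pair forms. We have shown that $p(\mathcal W)=\delta-o(1)$. On $\mathcal W$ all flags equal $1$ and $y_1=\dots=y_m$. Outside $\mathcal W$, each flag equals $1$ with conditional probability at most $m2^{-N}$.

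*Step 2: Reduction to the probability of pairing.* Consider the replay of $V\setminus A_i$ to $A_i$. Let $\pi_i$ be the probability that the fresh copy of unit $i$ pairs. In (2), choose the distribution $q$ under which all bits of $A_i$ are independent, stay bits have their default law, $g$ has its own law, the flag equals $1$ with probability $2^{-N}$, and all other bits are fair. By the chain rule, the flow is at most the expected sum of the relative entropies between the kernels of unit $i$ and those of $q$.

Phase 0 contributes nothing. In Phase 1, a round with trust contributes $1-\log_2(1-\varepsilon)=1+o(1)$, and other rounds contribute nothing. Each fresh challenge is independent of the recording and of the past, so trust survives a round with probability $1/2$. The expected number of rounds with trust is therefore at most $2\pi_i$.

Pairing can occur only in the first $N$ rounds, so trust reaches Phase 2 with probability at most $2^{-N}$. The strings $w_{i,u}$ thus contribute at most $mN2^{-N}$. The fresh string $w_i$ is independent of the recording, so $z_i=1$ with probability at most $m2^{-N}$. The flag and Phase 3 together contribute at most $m2^{-N}(N+N^2)-\log_2(1-2^{-N})$. Altogether,

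$$\mathbb F(V\setminus A_i\to A_i)\le2\pi_i+o(1).\tag{15}$$

*Step 3: The probability of pairing.* Let $\ell_1,\dots,\ell_m$ be the lifetimes in the recorded run, and let $\ell'$ be that of the fresh copy of unit $i$. These $m+1$ variables are independent and identically distributed, and independent of the switches. At a cost of $o(1)$ we may assume that they are distinct.

Suppose that the fresh copy pairs in round $s\le N$. It has used its defaults until then, so $\ell'\ge s$. Exactly $m-2$ of the other units are absent in the recording, and their lifetimes are smaller than $s$.

If the recorded switch is $1$, then by Step 1 the recorded unit $i$ is one of the two units present in round $s$. Thus $\ell_i$ also exceeds the lifetimes of the $m-2$ absent units. Both $\ell_i$ and $\ell'$ are then among the three largest of the $m+1$ lifetimes. By symmetry, this has probability at most

$$\binom32\Big/\binom{m+1}2=\frac6{m(m+1)}.$$

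If the recorded switch is $0$, pairing is possible only if $i=1$ and the fresh switch is $1$. In addition, $\ell'$ must be among the two largest of $\ell',\ell_2,\dots,\ell_m$, which has probability at most $2/m$.

Each of the two cases requires a specified switch to equal $1$, which has probability $\delta$. With (15), we obtain

$$\mathbb F\le2\delta\Big(\frac6{m+1}+\frac2m\Big)+o(1).$$

The main term is strictly smaller than $16\delta/m$, so (9) holds for all large $N$.

*Step 4: The dependence.* The string $y_1$ is uniform, and $p(y_1\ne y_2)\le1-\delta+o(1)$. Let $R$ be any product distribution over the units, and let $R_1,R_2$ be its marginals on $y_1,y_2$. Marginalize to $(y_1,y_2)$ and apply Cauchy–Schwarz off and on the diagonal:

$$1-\Delta(p,R)\le\sqrt{p(y_1\ne y_2)}+2^{-N^2/2}\sum_y\sqrt{R_1(y)R_2(y)}\le\sqrt{1-\delta}+o(1).$$

The bound is uniform in $R$, which proves statement 1.

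By Step 1, the flag vector converges in law to $(1,\dots,1)$ with probability $\delta$ and $(0,\dots,0)$ otherwise. Marginalizing to the flags gives

$$\liminf\Delta_{\rm marg}\ge1-(1-\delta)^{(m+1)/2}-\delta^{(m+1)/2}.$$

If $\delta\le1/m$, then $(m+1)\delta/2\le3/4$ and $\delta^{(m+1)/2}\le0.71\,\delta$. Since $1-e^{-x}\ge0.7x$ on $[0,3/4]$, the right side is at least $(0.35m-0.36)\delta\ge m\delta/6$. This proves statement 2.

Finally, each $y_u$ is uniform, while conditioning on the indicator of $\mathcal W$ gives

$$H(y_1,\dots,y_m)\le1+p(\mathcal W)N^2+(1-p(\mathcal W))\,mN^2.$$

Multi-information does not increase when each unit is replaced by a part of itself. Hence $I\ge p(\mathcal W)(m-1)N^2-1$, which proves statement 3. ∎

**Proof of Theorem 3.** If $C=\emptyset$, then $A$ and $B$ are unconfounded and (6) applies. Assume $C\ne\emptyset$, and put

$$f_1:=\mathbb F(A\to B)+\mathbb F(B\to A),\qquad f_2:=\mathbb F(C\to A\cup B)+\mathbb F(A\cup B\to C).$$

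*Step 1: Separating the common causes.* Consider a node outside $A\cup B\cup C$ and its paths that meet this set only at their end. If one of them ended in $C$, or two of them ended in $A$ and $B$ respectively, the node would itself be a common cause. So the triple $A,B,C$ and the pair $A\cup B,\,C$ are both unconfounded.

Lemma 1 gives $p_{A\cup B\cup C}=K_AK_BK_C$. By (5), there are distributions $Q$ on $\mathcal X_{A\cup B}$ and $\nu$ on $\mathcal X_C$ with

$$\alpha:=\Delta(K_AK_BK_C,\,Q\nu)\le1200f_2.$$

By the chain rule, $Q=Q_AQ_B$ for an $A$-strategy $Q_A$ and a $B$-strategy $Q_B$, neither of which depends on $x_C$.

*Step 2: Comparison with an unconfounded system.* By Lemma 1,

$$\bar K_A:=\sum_{x_C}K_AK_C=p(x_A\,\|\,x_B),\qquad\bar K_B:=\sum_{x_C}K_BK_C=p(x_B\,\|\,x_A)$$

are strategies on $A\cup B$. Put $P':=\bar K_A\bar K_B$.

The inequality of Lemma 2 gives $\Delta(Q_AK_BK_C,\,Q_AQ_B\nu)\le2\alpha$. Summing out $x_C$ yields $\Delta(Q_A\bar K_B,Q)\le2\alpha$. Symmetrically, $\Delta(\bar K_AQ_B,Q)\le2\alpha$. The identity of Lemma 2 and the triangle inequality now give

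$$\Delta(P',Q)=\Delta(\bar K_AQ_B,\,Q_A\bar K_B)\le8\alpha.$$

Since $\Delta(p_{A\cup B},Q)\le\alpha$, it follows that

$$\Delta(P',p_{A\cup B})\le(1+\sqrt8)^2\alpha\le15\alpha.\tag{16}$$

*Step 3: Conclusion.* Apply Proposition 1 to $\bar K_A$ and $\bar K_B$, with recordings distributed as $p_B$ and $p_A$ respectively, and with the minimizers in (2). Then $f=f_1$, and $\beta\le30\alpha$ by (16). We obtain a product distribution $R$ with $\Delta(P',R)\le1200f_1+900\alpha$. Using (16) again,

$$\Delta(p_{A\cup B},R)\le2400f_1+1830\alpha.$$

By (4), the left side of (10) is at most six times this quantity. Since $\alpha\le1200f_2$, inequality (10) holds with $c=2\cdot10^7$. ∎

## References

[1] N. Ay, A refinement of the common cause principle, *Discrete Applied Mathematics* 157 (2009) 2439–2457.

[2] N. Ay, D. Polani, Information flows in causal networks, *Advances in Complex Systems* 11 (2008) 17–41.

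[3] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, *Journal of Computer and System Sciences* 68 (2004) 702–732.

[4] S. Brands, D. Chaum, Distance-bounding protocols, in: *EUROCRYPT '93*, LNCS 765, Springer, 1994, pp. 344–359.

[5] T.M. Cover, J.A. Thomas, *Elements of Information Theory*, Wiley, 1991.

[6] J. Jacod, A.N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[7] D. Janzing, D. Balduzzi, M. Grosse-Wentrup, B. Schölkopf, Quantifying causal influences, *Annals of Statistics* 41 (2013) 2324–2358.

[8] J.L. Massey, P.C. Massey, Conservation of mutual and directed information, in: *Proceedings of the IEEE International Symposium on Information Theory*, 2005, pp. 157–158.

[9] J. Pearl, *Causality: Models, Reasoning and Inference*, Cambridge University Press, 2000.

[10] M. Raginsky, Directed information and Pearl's causal calculus, in: *Proceedings of the 49th Allerton Conference*, 2011; arXiv:1110.0718.

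[11] H. Reichenbach, *The Direction of Time*, University of California Press, 1956.

[12] B. Steudel, N. Ay, Information-theoretic inference of common ancestors, *Entropy* 17 (2015) 2304–2327.

[13] J. Tian, J. Pearl, A general identification condition for causal effects, in: *Proceedings of AAAI*, 2002, pp. 567–573.
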